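# Straight-Through Needs an Onsager Term: Gradient Bias in Wide Stochastic Binary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-width bias of the straight-through estimator in stochastic binary networks of any fixed depth, trained in the feature-learning scaling. Flipping one of $n$ units moves each unit of the next layer by about $n^{-1/2}$, so one may expect the bias to vanish with the width. This is true at initialization, but it fails after a single gradient step. The mean estimate for a layer can even be almost opposite to its gradient. The error is an Onsager reaction term that costs one inner product per layer to compute. With this term included, the bias is $O(\log n/\sqrt n)$ after any bounded number of steps, and the variance is bounded independently of $n$. Among all unit-wise surrogate derivatives, exactly one needs no correction: the trapezoid rule of Gregor et al.

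The proof is a cavity expansion of the expected loss in one binary unit. Fourier analysis on the cube bounds the derivatives of this function by the fluctuations of the loss, and Gaussian conditioning shows that the outgoing weights of a trained unit still point in an almost random direction.

## 1 Introduction

A network of stochastic binary units [Nea92] has a smooth expected loss, but its gradient is a sum over exponentially many states. Score-function estimators [Wil92] are unbiased and very noisy. The usual alternative is the straight-through (ST) estimator [BLC13, RBAD15], which backpropagates as if each unit were differentiable. Bengio, Léonard and Courville observed that it is biased, and that nothing guarantees even its sign through several layers. Later work found it to become more accurate as the number of units grows [SY21].

This leaves two questions. Does width remove the bias of ST in a deep network? If not, is there an estimator with the cost of backpropagation, bounded variance and vanishing bias? For networks that learn features, we prove that the answers are no and yes.

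### 1.1 Backpropagation through stochastic binary units

**The network.** Fix a depth $L\ge2$ and positive integers $\kappa_1,\dots,\kappa_L$. Layer $\ell$ has $n_\ell=\kappa_\ell n$ units, and we set $n_0=1$. On layer $\ell$ we write $\langle v,v'\rangle=v^\top v'/n_\ell$ and $|v|^2=\langle v,v\rangle$. Let $m=\tanh$. Given an input $x^0=u\in\mathbb R^{d_{\rm in}}$, a *pass* computes

$$
z^\ell=A^\ell x^{\ell-1}+c^\ell,\qquad \mathbb P(x^\ell_i=\pm1\mid z^\ell)=\frac{1\pm m(z_i^\ell)}2,\qquad f=\langle a,x^L\rangle, \tag{1}
$$

with the units of a layer sampled independently. The parameters are $\theta=((A^\ell,c^\ell)_{\ell\le L},a)$.

An *example* is a pair $(u,\mathrm{loss})$. Its objective is $J(\theta)=\bar{\mathbb E}\,\mathrm{loss}(f)$, where $\bar{\mathbb E}$ averages over one pass at fixed $\theta$. Gradients in $\theta$ are taken for the norm

$$
\|\theta\|_\mu^2=|a|^2+\sum_{\ell=1}^L\Big(|c^\ell|^2+\frac{n_{\ell-1}}{n_\ell}\|A^\ell\|_F^2\Big).
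$$

Gradient descent for this norm, with learning rates of order one, is the maximal update parametrization [YH21].

**Estimators.** A *rule* is a bounded measurable function $\psi:\mathbb R\times\{\pm1\}\to\mathbb R$. Write $(A^\ell)^*=(n_{\ell-1}/n_\ell)(A^\ell)^\top$, and let $s>0$ be the initialization scale defined below. For $\iota\in\{0,1\}$, consider the backward pass

$$
\begin{aligned}
b^L&=\mathrm{loss}'(f)\,a,\qquad g^\ell=\psi(z^\ell,x^\ell)\odot b^\ell,\\
b^\ell&=(A^{\ell+1})^*g^{\ell+1}+\iota\,2s^2\langle m(z^{\ell+1}),g^{\ell+1}\rangle\,x^\ell .
\end{aligned} \tag{2}
$$

The gradient estimate $G$ has blocks

$$
G_a=\mathrm{loss}'(f)x^L,\qquad G_{c^\ell}=g^\ell,\qquad G_{A^\ell}=g^\ell(x^{\ell-1})^\top/n_{\ell-1}. \tag{3}
$$

Its bias is $\mathrm{Bias}(\theta)=\bar{\mathbb E}G-\nabla J(\theta)$. Three choices will matter.

| Estimator | $\psi(z,x)$ | $\iota$ |
|---|---|---|
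| ST | $m'(z)$ | $0$ |
| Corrected ST | $m'(z)$ | $1$ |
| Trapezoid rule [GDM+14] | $1-x\,m(z)$ | $0$ |

**Training dynamics.** We consider $K\ge0$ steps with batch size $N\ge1$.

**Assumption 1.** The following hold for some $s,R>0$.

1. For $\ell\ge2$, the initial matrices $A_0^\ell$ have independent $\mathcal N(0,s^2/n_{\ell-1})$ entries. The other initial parameters and the data are independent of them.
2. Every example satisfies $\|u\|\le1$ and $|\mathrm{loss}'|,|\mathrm{loss}''|\le R$.
3. Step $k$ runs $N$ independent passes at $\theta_k$, followed by backward passes of the form (2). The displacement $\theta_{k+1}-\theta_0$ is any function of the vectors computed so far, the data and independent randomness.
4. All iterates satisfy $|a|,|c^\ell|\le R$ and $\sup_{\|u\|\le1}|A^1u|\le R$. For $\ell\ge2$, each column of $A^\ell-A_0^\ell$ has Euclidean norm at most $R/\sqrt n$.

Item 4 is the natural size of updates in this scaling, since a column of $G_{A^\ell}$ has norm of order $|g^\ell|/\sqrt n$. Fix $K$, $d_{\rm in}$ and the learning rates, and start from parameters that satisfy item 4. Then SGD, momentum and Adam satisfy it, for a larger $R$, whenever the $A_0^\ell$ have bounded operator norms. On the exponentially unlikely complement, it can be enforced by stopping the algorithm.

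### 1.2 Main theorem

**Theorem 1.1 (Asymptotically exact backpropagation).** There are constants $C_0,C$, depending only on $L,s,R$ and the $\kappa_\ell$, such that the following holds. Suppose that Assumption 1 holds, that $n\ge3$, and that

$$
\delta:=\frac{(C_0N)^{K+1}\log n}{\sqrt n}\le1 .
$$

Then, for every fixed example, both corrected ST and the trapezoid rule satisfy

$$
\mathbb E\|\mathrm{Bias}(\theta_K)\|_\mu^2\le C\delta^2,\qquad \mathbb E\|G\|_\mu^2\le C .
$$

Some comments are in order.

- *(Number of passes.)* The average of $M$ passes estimates $\nabla J$ with error $O(M^{-1/2}+\delta)$. By Jensen's inequality, the same holds for an objective averaged over a data distribution.
- *(Feature learning.)* Preactivations may move by order one in every layer. We do not assume that units are nearly deterministic or nearly linear.
- *(Scope.)* For fixed $N$ and $R$, the bound vanishes up to $K=c\log n$ steps, for a small $c>0$. We do not treat longer horizons, growing depth or non-Gaussian hidden matrices, and we do not claim that the rate is optimal.

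A bounded number of steps is enough to obtain an optimization guarantee.

**Corollary 1.2 (Width-independent training time).** Let $\mathcal J$ be the average of $J$ over a distribution of examples with $\mathrm{loss}\ge0$ and $\mathrm{loss}(0)\le R$. Assume items 1 and 2, and item 4 for $\theta_0$. For every $\epsilon\in(0,1)$ there are integers $K,T$, independent of $n$, such that the following holds for large $n$. The clipped momentum method of [CMO23], run for $K$ passes with either estimator of Theorem 1.1, returns a window $I$ of $T$ consecutive iterates, within distance $\epsilon$ of each other, with

$$
\mathbb E\Big\|\frac1T\sum_{k\in I}\nabla\mathcal J(\theta_k)\Big\|_\mu\le\epsilon .
$$

### 1.3 Necessity of the correction

The correction cannot be detected at initialization.

**Proposition 1.3 (ST at initialization).** Under Assumption 1, let $a_0$ have independent centered entries bounded by $R$, independent of the other parameters. Then ST satisfies $\mathbb E\|\mathrm{Bias}(\theta_0)\|_\mu^2=O(\log^2n/n)$.

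One step changes this. Fix an example with $\|u\|=1$ that satisfies item 2 and whose loss has a nowhere vanishing derivative, such as the logistic loss. Initialize the hidden matrices as in item 1, and $A^1$ with independent $\mathcal N(0,s^2)$ entries. Take $c_0^\ell=\beta_\ell\mathbf 1$ and $a_0=0$. Let $\theta_1=\theta_0-\eta G$ be the result of one SGD step with one pass, where $\eta>0$ is arbitrary.

**Theorem 1.4 (Bias after one step).** In this setting, as $n\to\infty$:

1. Let $L\ge2$ and the $\kappa_\ell$ be arbitrary, and let all $\beta_\ell=0$. For every rule that is not almost everywhere equal to $1-x\,m(z)$, there is $b>0$ such that the estimator with $\iota=0$ satisfies $\mathbb P(\|\mathrm{Bias}(\theta_1)\|_\mu\ge b)\to1$.
2. Let $L=2$ and $\kappa_1=1$. For every $\epsilon>0$ there are $\beta_1,\beta_2,\kappa_2$ such that, with probability tending to one, the first-layer blocks of the mean ST estimate and of $\nabla J(\theta_1)$ have cosine at most $-1+\epsilon$.

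Part 1 covers ST and the identity and hard-tanh surrogates. It also covers rules that use extra noise private to each unit, such as ST Gumbel-softmax. Indeed, each term of $g^\ell$ contains at most one factor $\psi$ per layer, so only the conditional mean of $\psi$ given $(z,x)$ affects the bias. Together, Theorems 1.1 and 1.4 show that the trapezoid rule is the unique asymptotically unbiased unit-wise rule.

### 1.4 Related work

**Bias of straight-through.** Tokui and Sato [TS17] interpret ST as replacing a finite difference by a derivative. Shekhovtsov, Yanush and Flach [SYF20] derive its deep version through successive linearizations. The analysis of [SY21] shows that ST is exact for multilinear losses and gives conditions for it to be a descent direction. Pervez, Cohen and Gavves [PCG20] express the bias through Fourier coefficients. A sufficient condition for small bias in deep networks is given in [WKR25], where preactivations are required to be small relative to the noise. We know of no earlier bias bound that decays with the width in trained deep networks, nor of a lower bound that survives at infinite width.

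**Second-order estimators.** The trapezoid rule is the DARN estimator [GDM+14]. It is also the binary case of ReinMax [LDL+23] and of ZGR [She23]. It is known to be unbiased when the loss is quadratic in one layer of units. Our result is that a trained wide network is close enough to quadratic in each unit, at every depth. Gaussian approximations that propagate means and variances [BS99, SHM14] also account for the variance of a unit, but they do so by changing the forward computation.

**Deterministic quantizers.** A separate literature studies ST without sampling, where the empirical loss has no useful gradient. See [YLZ+19, JXY25] for two-layer models, and [ST26] for deep networks whose features stay near their initial values.

**Cavity method and Gaussian conditioning.** Reaction terms and the cavity method come from spin glass theory [TAP77, MPV87]. Chaintron, Chizat and Maass [CCM26] carry out a quantitative one-coordinate expansion for smooth residual networks. A second-derivative term of the same form as ours appears in their limit backward pass, as part of the true gradient. Like them, we combine such an expansion with a Bessel-type decorrelation inequality from [Chi25]. The conditioning technique is due to [Bol14, BM11] and was applied to feature learning in [YH21].

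### 1.5 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors. We write $T[w]$ for the contraction of one index of $T$ with $w$, and $P^\perp=I-P$. Constants $c,C>0$ depend only on $L,s,R$ and the $\kappa_\ell$. We set

$$
\varepsilon^2=\delta/\sqrt n,\qquad\text{so that}\qquad (K+1)N/n\le\varepsilon^2\le n^{-1/2}.
$$

Since $\delta\le1$ forces $\sqrt n\ge C_0$, we may assume that $n$ is large.

Let $\Omega$ be the event that $\|A_0^\ell\|_{\rm op}\le C$ for all $\ell\ge2$. For a suitable $C$, we have $\mathbb P(\Omega^c)\le Ce^{-cn}$, and these norms have moments of every order bounded uniformly in $n$ [Ver18]. On $\Omega$, item 4 gives $\|A^\ell\|_{\rm op}\le C$ for $\ell\ge2$, and $|z^\ell|\le C$ for all $\ell$, at every step.

## 2 Main result on discrete derivatives

### 2.1 Value functions

Fix $\theta$ and an example. Define, backward in $\ell$,

$$
V_L(x)=\mathrm{loss}(\langle a,x\rangle),\qquad U_\ell(z)=\mathbb E[V_\ell(x^\ell)\mid z^\ell=z],\qquad V_{\ell-1}(x)=U_\ell(A^\ell x+c^\ell).
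$$

The middle expectation is under the product law in (1), so $U_\ell$ is defined on all of $\mathbb R^{n_\ell}$. Let $\bar{\mathbb E}_\ell$ average over $x^\ell,\dots,x^L$, given $\theta$ and the lower layers. Set

$$
d_j^\ell=\frac{n_\ell}2\big(V_\ell(x^{\ell,j\leftarrow1})-V_\ell(x^{\ell,j\leftarrow-1})\big),\qquad g_*^\ell=n_\ell\nabla U_\ell(z^\ell),
$$

where $x^{\ell,j\leftarrow t}$ is $x^\ell$ with coordinate $j$ replaced by $t$. Note that $d_j^\ell$ does not depend on $x_j^\ell$.

The function $U_\ell$ is affine in each $m(z_i)$, and $m''=-2mm'$. Therefore

$$
g_*^\ell=m'(z^\ell)\odot\bar{\mathbb E}_\ell d^\ell,\qquad \operatorname{tr}\nabla^2U_\ell(z^\ell)=-2\langle m(z^\ell),g_*^\ell\rangle. \tag{4}
$$

Since $J=\bar{\mathbb E}\,U_\ell(A^\ell x^{\ell-1}+c^\ell)$, the exact gradient is the mean of (3) with $g_*^\ell$ in place of $g^\ell$. Hence

$$
\|\mathrm{Bias}(\theta)\|_\mu^2\le2\sum_{\ell=1}^L\bar{\mathbb E}|\mathsf e^\ell|^2,\qquad \mathsf e^\ell:=\bar{\mathbb E}_\ell g^\ell-g_*^\ell. \tag{5}
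$$

Finally, let $\sigma_\ell^2$ be the variance of $V_\ell(x^\ell)$ under $\bar{\mathbb E}_\ell$. The Efron–Stein inequality and (4) give

$$
n_\ell\,\sigma_\ell^2\le\bar{\mathbb E}_\ell|d^\ell|^2,\qquad |g_*^\ell|^2\le\bar{\mathbb E}_\ell|d^\ell|^2. \tag{6}
$$

### 2.2 Quantitative cavity expansion

For $\ell<L$, the corrected backward operator is

$$
\mathcal A_\ell h=(A^{\ell+1})^*h+2s^2\langle m(z^{\ell+1}),h\rangle\,x^\ell .
$$

Define the remainders $\rho^L=d^L-\mathrm{loss}'(f)a$ and $\rho^\ell=d^\ell-\mathcal A_\ell g_*^{\ell+1}$. The central estimate is the following.

**Theorem 2.1 (Cavity expansion).** Under the hypotheses of Theorem 1.1, a fresh pass at $\theta_K$ satisfies, for every $\ell\le L$,

$$
\mathbb E|\rho^\ell|^2\le C\delta^2,\qquad \mathbb E|d^\ell|^2\le C .
$$

### 2.3 Heuristic derivation

This subsection is not used in the proofs. Flipping $x_j^\ell$ moves $z^{\ell+1}$ by $-2x_j^\ell w$, where $w$ is column $j$ of $A^{\ell+1}$. ST keeps the first-order change of $U_{\ell+1}$, which has size $1/n$. If $w$ were a fresh Gaussian vector, the second derivative along $w$ would be close to $(s^2/n_\ell)\operatorname{tr}\nabla^2U_{\ell+1}$. By (4), this also has size $1/n$ as soon as the forward and backward signals are correlated. They are uncorrelated at initialization, and feature learning correlates them.

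The difficulty is to discard the higher orders. Small weights are not enough, because a later layer could refocus the perturbation on a single unit. We must use that $w$ is nearly independent of the upper network, although both were trained together.

**Organisation of the proofs.** Section 3 studies value functions along a random direction. Section 4 shows that trained columns are such directions. Section 5 proves the upper bounds, and Section 6 proves Theorem 1.4.

## 3 Estimates on value functions

In this section $p=n_{\ell+1}$ and $V:\{\pm1\}^p\to\mathbb R$ is arbitrary. Let $U(z)$ be the mean of $V$ under the product law with means $m(z_i)$. We fix $z$ and denote by $\sigma^2$ the variance of $V$ under that law.

### 3.1 Derivatives are controlled by fluctuations

**Lemma 3.1.** For $1\le k\le6$ and all $w\in\mathbb R^p$, we have $\|\nabla^kU(z+w)\|\le C\sigma e^{2\|w\|^2}$.

*Proof.* Let $\chi_i=(x_i-m(z_i))\cosh z_i$. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis for the law at $z$. Write $V=\sum_S\hat V_S\chi_S$, so that $\sigma^2=\sum_{S\ne\emptyset}\hat V_S^2$.

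Under the law at $z+w$, the mean of $\chi_i$ is

$$
h_i(w_i)=\big(m(z_i+w_i)-m(z_i)\big)\cosh z_i=\frac{\sinh w_i}{\cosh(z_i+w_i)} .
$$

Thus $U(z+w)=F(h)$, where $F(h)=\sum_S\hat V_S\prod_{i\in S}h_i$ is multilinear. For a set $T$ of indices, Cauchy–Schwarz gives

$$
(\partial_TF(h))^2\le\prod_i(1+2h_i^2)\sum_{S\supseteq T}2^{|T|-|S|}\hat V_S^2 .
$$

We have $1+2h_i^2\le\cosh2w_i\le e^{2w_i^2}$, and a set $S$ has $2^{|S|}$ subsets. Summing over $T$,

$$
\sum_{1\le|T|\le k}(\partial_TF(h))^2\le2^ke^{2\|w\|^2}\sigma^2 .
$$

Consider an entry of $\nabla^kU(z+w)$ whose indices form the set $T$, with multiplicities $k_i$. It equals $\partial_TF(h)\prod_{i\in T}h_i^{(k_i)}(w_i)$, and each $T$ arises from at most $k^k$ entries. For $1\le j\le6$ we have $|m^{(j)}|\le C/\cosh^2$. Since $\cosh z_i\le e^{|w_i|}\cosh(z_i+w_i)$, this gives $|h_i^{(j)}|\le Ce^{|w_i|}$. Hence

$$
\|\nabla^kU(z+w)\|^2\le C\sigma^2e^{2\|w\|^2+2k\|w\|}\le C\sigma^2e^{4\|w\|^2}. \qquad\square
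$$

### 3.2 Expansion along a random direction

**Lemma 3.2.** Let $w$ be Gaussian with mean $r$ and covariance $(1-\pi)(s^2/n_\ell)Q^\perp$. Assume that $\|r\|\le\varepsilon$, that $0\le\pi\le\varepsilon^2$, and that $Q$ is an orthogonal projection of rank at most $n\varepsilon^2$. Then $\varphi(t)=U(z+tw)$ satisfies, for every $|t|\le2$,

$$
\Big\|\varphi''(t)-\frac{s^2}{n_\ell}\operatorname{tr}\nabla^2U(z)\Big\|_{L^2}\le C\sigma\varepsilon^2 .
$$

*Proof.* Write $w=r+B\xi$, with $\xi$ standard Gaussian in $\mathbb R^p$ and $\|B\|_{\rm op}\le C/\sqrt n$. Recall that $n^{-1/2}\le\varepsilon\le1$.

**Step 1. The case $t=0$.** Let $H=\nabla^2U(z)$, so that $\|H\|\le C\sigma$ and

$$
\varphi''(0)=r^\top Hr+2r^\top HB\xi+\xi^\top B^\top HB\xi .
$$

The first two terms have $L^2$ norm at most $C\sigma\varepsilon^2$. The third has standard deviation $\sqrt2\|B^\top HB\|\le C\sigma/n$. Its mean differs from $(s^2/n_\ell)\operatorname{tr}H$ by at most

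$$
\frac{s^2}{n_\ell}\big(\pi\sqrt p+\sqrt{\operatorname{rank}Q}\big)\|H\|\le C\sigma\varepsilon^2 .
$$

**Step 2. A contraction inequality.** Let $y$ be a smooth vector field with $y$ and $\nabla y$ square integrable. Gaussian integration by parts gives

$$
\mathbb E(\xi^\top y-\operatorname{div}y)^2=\mathbb E\|y\|^2+\mathbb E\operatorname{tr}\big((\nabla y)^2\big).
$$

Since $|\operatorname{div}y|\le\sqrt p\,\|\nabla y\|$, we get $\|\xi^\top y\|_{L^2}\le\|y\|_{L^2}+(1+\sqrt p)\|\nabla y\|_{L^2}$.

Now let $Y(w)$ be a tensor field. Apply this bound to $y=B^\top Y_\alpha(r+B\xi)$, where $\alpha$ fixes all indices but one. Here $\nabla y=B^\top(\nabla Y_\alpha)B$. Summing the squares over $\alpha$ and using $\|Y[r]\|\le\varepsilon\|Y\|$, we obtain

$$
\|Y[w]\|_{L^2}\le C\varepsilon\big(\|Y\|_{L^2}+\|\nabla Y\|_{L^2}\big). \tag{7}
$$

**Step 3. The third derivative.** Fix $|t|\le2$. Let $M_{k,i}$ be the $L^2$ norm of $\nabla^kU(z+tw)$ contracted $i$ times with $w$. For large $n$ we have $\mathbb E e^{17\|w\|^2}\le C$. By Lemma 3.1, these norms are then finite for $k\le6$, and $M_{k,0}\le C\sigma$. Inequality (7) and the product rule give

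$$
M_{k,i+1}\le C\varepsilon\big(M_{k,i}+M_{k+1,i}+i\,M_{k,i-1}\big).
$$

We obtain in turn $M_{k,1}\le C\sigma\varepsilon$ for $k\le5$, then $M_{3,2},M_{4,2}\le C\sigma\varepsilon$, and finally

$$
\|\varphi'''(t)\|_{L^2}=M_{3,3}\le C\varepsilon(M_{3,2}+M_{4,2}+M_{3,1})\le C\sigma\varepsilon^2 .
$$

Integrating in $t$ and adding Step 1 finishes the proof. $\square$

## 4 Conditional law of the trained weights

Fix $\ell<L$. In this section $A_0=A_0^{\ell+1}$, and $A=A_0+\Delta$ is the same matrix at step $K$. We regard the fresh pass at $\theta_K$ as a final batch of size one, with no backward pass.

Let $P_k$ project onto the span of the vectors $x^\ell$ from steps $0,\dots,k$. Let $Q_k$ project onto the span of the vectors $g^{\ell+1}$ from these steps. Set $P_{-1}=0$, $Q_{-1}=0$, $P=P_K$ and $Q=Q_{K-1}$.

### 4.1 Gaussian conditioning

**Lemma 4.1 ([Bol14, BM11]).** Let $W$ have i.i.d. centered Gaussian entries and be independent of a $\sigma$-field $\mathcal O$. Reveal finitely many products $Wx$ and $W^\top g$, each query vector being determined by $\mathcal O$ and the earlier products. Let $\mathcal F$ be generated by $\mathcal O$ and all the products, and let $P,Q$ project onto the spans of the queries $x$ and $g$. Then $W-Q^\perp WP^\perp$ is $\mathcal F$-measurable. Given $\mathcal F$, the matrix $Q^\perp WP^\perp$ has the law of $Q^\perp\tilde WP^\perp$, where $\tilde W$ is an independent copy of $W$.

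We apply this to $W=A_0$. The $\sigma$-field $\mathcal O$ contains all other randomness, including the other initial matrices and the uniform variables used to sample the units. By item 3, training accesses $A_0$ only through the products $A_0x^\ell$ and $A_0^\top g^{\ell+1}$. Hence $\Delta$, the functions $V_{\ell+1},U_{\ell+1}$, and the vectors $x^\ell,z^{\ell+1}$ of the fresh pass are all $\mathcal F$-measurable. Given $\mathcal F$,

$$
Ae_j\sim\mathcal N\Big(r_j,\ (1-\|Pe_j\|^2)\frac{s^2}{n_\ell}Q^\perp\Big),\qquad r_j=\Delta e_j+QA_0e_j+Q^\perp A_0Pe_j . \tag{8}
$$

### 4.2 Training reveals little about any one column

**Lemma 4.2.** If $C_0$ is large enough, the $\mathcal F$-measurable event

$$
\mathcal E=\big\{\|Pe_j\|\le\varepsilon\text{ and }\|r_j\|\le\varepsilon\text{ for all }j\big\}
$$

has probability at least $1-Cn^{-8}$.

*Proof.* The condition $\delta\le1$ implies $N^2\le n$ and $K+1\le n$. We use this in the union bounds.

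**Step 1. Each batch is well conditioned.** Let $X$ be the matrix whose columns are the vectors $x^\ell$ of step $k$. Condition on the initial weights, assumed to lie in $\Omega$, on the earlier steps, and on the preactivations $z^\ell$ of this batch. Then $X=\bar X+\Xi$, where $\bar X$ is fixed and $\Xi$ has independent centered entries bounded by $2$. Since $|z^\ell|\le C$, at least half of the entries in each column of $\Xi$ have variance at least $c$.

Let $\Pi$ project onto the orthogonal complement of the ranges of $P_{k-1}$ and $\bar X$. Its corank is at most $(K+1)N$, and

$$
X^\top P_{k-1}^\perp X\succeq\Xi^\top\Pi\,\Xi .
$$

The matrix on the right has a diagonal mean, with diagonal entries at least $cn-(K+1)N$. By the Hanson–Wright inequality [Ver18], each entry deviates from its mean by more than $t$ with probability at most $2\exp(-c\min(t^2/n,t))$. Take $t=C\sqrt{n\log n}$. With probability at least $1-n^{-10}$, Gershgorin's theorem gives

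$$
\lambda_{\min}(X^\top P_{k-1}^\perp X)\ge cn-(K+1)N-CN\sqrt{n\log n}\ge cn/2 .
$$

The last inequality uses $\delta\le1$ and a large $C_0$.

**Step 2. Forward queries.** Put $Y=P_{k-1}^\perp X$, so that $P_k=P_{k-1}+Y(Y^\top Y)^{-1}Y^\top$. The entries of $X$ are $\pm1$, and therefore

$$
\|Y^\top e_j\|\le\sqrt N+\sqrt{Nn_\ell}\,\|P_{k-1}e_j\| .
$$

By Step 1, $\|P_ke_j\|^2\le CN(\|P_{k-1}e_j\|^2+1/n)$. Iterating,

$$
\max_j\|Pe_j\|^2\le(CN)^{K+1}/n . \tag{9}
$$

**Step 3. Backward queries.** Decompose

$$
QA_0e_j=\sum_{k<K}(Q_k-Q_{k-1})A_0P_ke_j+\sum_{k<K}(Q_k-Q_{k-1})A_0P_k^\perp e_j .
$$

On $\Omega$, each term of the first sum has norm at most $C\|Pe_j\|$.

For the second sum, apply Lemma 4.1 just after the forward queries of step $k$. At that time all the vectors $g^{\ell+1}$ of the batch are determined, and so is $Q_k$. The $k$-th term is conditionally a centered Gaussian vector in dimension at most $N$, with covariance at most $(s^2/n_\ell)I$. Its squared norm is at most $CN\log n/n$ with probability at least $1-n^{-10}$.

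The terms within each sum are orthogonal. We take a union bound over $j$ and $k$, and use (9) and $\|\Delta e_j\|\le R/\sqrt n$. With probability at least $1-Cn^{-8}$,

$$
\max_j\|r_j\|^2\le C(K+1)\frac{(CN)^{K+1}+N\log n}n .
$$

For large $C_0$, this bound and (9) are both at most $\varepsilon^2$. $\square$

## 5 Quantitative bias bounds

The oscillation of $V_L$ on the cube is at most $2R^2$, and the other value functions are averages of $V_L$. Hence $|d^\ell|,|g_*^\ell|\le Cn$. All the vectors below are therefore bounded by fixed polynomials in $n$ and the norms $\|A_0^\ell\|_{\rm op}$. The event $\Omega^c$ contributes at most $C/n\le C\delta^2$ to their second moments. We use this whenever we bound $\mathcal A_\ell$ or $(A^{\ell+1})^*$ by a constant.

### 5.1 Proof of Theorem 2.1

We argue by downward induction on $\ell$.

**Base case.** The mean value theorem gives $|\rho_j^L|\le2Ra_j^2/n_L$. Hence $|\rho^L|^2\le Cn^{-3}(\sum_ja_j^2)^2\le C/n$, and $|d^L|\le C$.

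**Inductive step.** Let $\ell<L$ and $\varphi_j(t)=U_{\ell+1}(z^{\ell+1}+tA^{\ell+1}e_j)$. Then

$$
d_j^\ell=\frac{n_\ell}2\,x_j^\ell\big(\varphi_j(0)-\varphi_j(-2x_j^\ell)\big),\qquad n_\ell\,\varphi_j'(0)=\big((A^{\ell+1})^*g_*^{\ell+1}\big)_j .
$$

Taylor's formula and the trace identity in (4) give exactly

$$
\rho_j^\ell=-2n_\ell\,x_j^\ell\int_0^1(1-\tau)\Big[\varphi_j''(-2x_j^\ell\tau)-\frac{s^2}{n_\ell}\operatorname{tr}\nabla^2U_{\ell+1}(z^{\ell+1})\Big]d\tau .
$$

Condition on $\mathcal F$. On $\mathcal E$, the law (8) satisfies the hypotheses of Lemma 3.2, because $\operatorname{rank}Q\le KN\le n\varepsilon^2$. Therefore

$$
\mathbb E\big[|\rho^\ell|^2\mid\mathcal F\big]\le Cn^2\varepsilon^4\sigma_{\ell+1}^2\qquad\text{on }\mathcal E .
$$

On $\mathcal E^c$ we use $|\rho^\ell|\le Cn(1+\|A_0^{\ell+1}\|_{\rm op})$. By Cauchy–Schwarz and Lemma 4.2, this event contributes at most $Cn^{-2}$. Since $n\varepsilon^4=\delta^2$, inequality (6) and the induction hypothesis yield

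$$
\mathbb E|\rho^\ell|^2\le C\delta^2\big(1+\mathbb E|d^{\ell+1}|^2\big)\le C\delta^2 .
$$

Finally, $d^\ell=\mathcal A_\ell g_*^{\ell+1}+\rho^\ell$. Together with (6) and $\delta\le1$, this gives $\mathbb E|d^\ell|^2\le C$. $\square$

### 5.2 Proof of Theorem 1.1

By (2) and (3), $\|G\|_\mu$ is bounded by a polynomial in the norms $\|A_0^\ell\|_{\rm op}$ with coefficients independent of $n$. This proves the second-moment bound.

Write $\psi^\ell=\psi(z^\ell,x^\ell)$. Both rules satisfy $\bar{\mathbb E}_\ell\psi^\ell=m'(z^\ell)$. Since $d_j^\ell$ does not depend on $x_j^\ell$, (4) gives

$$
\bar{\mathbb E}_\ell[\psi^\ell\odot d^\ell]=g_*^\ell . \tag{10}
$$

In particular, $\mathsf e^L=-\bar{\mathbb E}_L[\psi^L\odot\rho^L]$.

For $\ell<L$, we first average $g^{\ell+1}$ under $\bar{\mathbb E}_{\ell+1}$, which replaces it by $g_*^{\ell+1}+\mathsf e^{\ell+1}$. For corrected ST, (10) then gives

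$$
\mathsf e^\ell=\bar{\mathbb E}_\ell\big[\psi^\ell\odot(\mathcal A_\ell\mathsf e^{\ell+1}-\rho^\ell)\big].
$$

For an estimator with $\iota=0$ that satisfies (10), the same computation gives

$$
\mathsf e^\ell=\bar{\mathbb E}_\ell\big[\psi^\ell\odot((A^{\ell+1})^*\mathsf e^{\ell+1}-\rho^\ell)\big]-\bar{\mathbb E}_\ell\big[\lambda_\ell\,\psi^\ell\odot x^\ell\big], \tag{11}
$$

where $\lambda_\ell=2s^2\langle m(z^{\ell+1}),g_*^{\ell+1}\rangle$.

For the trapezoid rule, $\psi^\ell\odot x^\ell=x^\ell-m(z^\ell)$. Under $\bar{\mathbb E}_\ell$, the coordinates of this vector are independent and centered, with variance at most one. Bessel's inequality gives

$$
\big|\bar{\mathbb E}_\ell[\lambda_\ell\,\psi^\ell\odot x^\ell]\big|^2\le\bar{\mathbb E}_\ell[\lambda_\ell^2]/n_\ell .
$$

By (6) and Theorem 2.1, the right-hand side has mean at most $C/n$.

For both estimators we have shown that $\mathbb E|\mathsf e^L|^2\le C\delta^2$ and $\mathbb E|\mathsf e^\ell|^2\le C\,\mathbb E|\mathsf e^{\ell+1}|^2+C\delta^2$. The result follows from (5). $\square$

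### 5.3 Proof of Proposition 1.3

Let $g^\ell$ be the ST signals and $g^\ell+h^\ell$ the corrected ones, computed on the same pass. Then $h^L=0$ and

$$
h^\ell=m'(z^\ell)\odot\big(\mathcal A_\ell h^{\ell+1}+2s^2\langle m(z^{\ell+1}),g^{\ell+1}\rangle x^\ell\big).
$$

The inner product equals $\mathrm{loss}'(f)\langle v,a_0\rangle$, where $v$ is independent of $a_0$ and $\mathbb E|v|^2\le C$. Its second moment is therefore at most $C/n$. By induction $\mathbb E|h^\ell|^2\le C/n$. We conclude by Theorem 1.1 with $K=0$ and $N=1$. $\square$

### 5.4 Proof of Corollary 1.2

The argument is that of [CMO23], with a bias term added. We have $\mathcal J(\theta_0)\le B:=R+R^2$. Run $M=\lceil3B/\epsilon^2\rceil$ epochs of $T$ steps, and put $D=\epsilon/T$. Starting from $\vartheta_0=\theta_0$, set

$$
\theta_k=\vartheta_k+\tau_kv_k,\qquad\vartheta_{k+1}=\vartheta_k+v_k,\qquad v_{k+1}=\mathrm{Proj}_{\|\cdot\|_\mu\le D}(v_k-\eta G_k).
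$$

Here the $\tau_k$ are independent and uniform on $[0,1]$, and $G_k$ is computed at $\theta_k$ on a fresh example. The momentum $v$ is reset to zero at the start of each epoch.

The path has length at most $\epsilon$ per epoch, and at most $M\epsilon$ in total. Hence $\mathbb E\|G_k\|_\mu^2\le\Gamma^2$, with $\Gamma$ independent of $T$ and $n$. Choose $T=\lceil36\Gamma^2/\epsilon^2\rceil$ and $\eta=D/(\Gamma\sqrt T)$.

Each displacement is a combination of boundedly many estimates $G_k$, with bounded coefficients. So item 4 holds on $\Omega$ with a constant independent of $n$. We apply Theorem 1.1 to the stopped algorithm and use the polynomial bounds on $\Omega^c$. Every bias is then $o(1)$ in $L^2$.

Within an epoch $I$, nonexpansiveness of the projection gives, for all $\|v\|_\mu\le D$,

$$
\sum_{k\in I}\langle G_k,v_k-v\rangle_\mu\le\frac{D^2}{2\eta}+\frac\eta2\sum_{k\in I}\|G_k\|_\mu^2 .
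$$

Averaging over $\tau_k$ gives $\mathbb E\langle G_k,v_k\rangle_\mu=\mathbb E[\mathcal J(\vartheta_{k+1})-\mathcal J(\vartheta_k)]+o(1)$. Take $v$ of norm $D$ and opposite to $\sum_IG_k$, and choose $I$ uniformly among the epochs. The increments of $\mathcal J$ telescope, so

$$
\mathbb E\Big\|\frac1T\sum_{k\in I}G_k\Big\|_\mu\le\frac B{M\epsilon}+\frac\Gamma{\sqrt T}+o(1).
$$

The centered estimates are martingale differences. Replacing $G_k$ by $\nabla\mathcal J(\theta_k)$ therefore costs at most $\Gamma/\sqrt T+o(1)$. The total is at most $2\epsilon/3+o(1)$. $\square$

## 6 The bias after one step

We now prove Theorem 1.4. In this section, a random vector $v$ is $o(1)$ if $\bar{\mathbb E}|v|^2\to0$ in probability.

### 6.1 Limits of two passes

Denote the training pass by $(\tilde z^\ell,\tilde x^\ell)$ and the fresh pass by $(z^\ell,x^\ell)$. Since $a_0=0$, all backward signals of the first step vanish. Only the readout moves, to $a=\alpha\tilde x^L$ with $\alpha=-\eta\,\mathrm{loss}'(0)\ne0$.

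With probability tending to one, $A^1$ satisfies item 4 for a fixed $R$. Conditioning on it, Theorem 2.1 gives $\rho^\ell=o(1)$.

Set $q_0=1$. Let $(Z_\ell,Z_\ell')$ be Gaussian with means $\beta_\ell$, variances $s^2$ and correlation $q_{\ell-1}$, and define $q_\ell=\mathbb E[m(Z_\ell)m(Z_\ell')]$. If $q_{\ell-1}>0$, expanding a bounded function $h$ in the Hermite basis gives

$$
\mathbb E[h(Z_\ell)h(Z_\ell')]=\sum_{k\ge0}q_{\ell-1}^k\hat h_k^2>0\qquad\text{unless }h=0\text{ a.e.} \tag{12}
$$

By induction, $q_\ell\in(0,1)$ for all $\ell\ge1$.

Consider any two passes that are independent given the weights. Conditionally on the lower layers, the pairs of preactivations in layer $\ell$ are i.i.d. Gaussian, with correlation equal to the overlap in layer $\ell-1$. This law is continuous in total variation for correlations in $(-1,1)$. By induction, the overlaps converge in probability to $q_\ell$. Empirical averages of bounded measurable functions of the two passes converge to the corresponding expectations under $(Z_\ell,Z_\ell')$.

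Applying this to two fresh passes gives

$$
|\bar{\mathbb E}\,h(z^\ell)|^2\to\mathbb E[h(Z_\ell)h(Z_\ell')]\quad\text{in probability.} \tag{13}
$$

Applying it to the training pass and the fresh pass gives $f\to\alpha q_L$. Put $\gamma=\alpha\,\mathrm{loss}'(\alpha q_L)\ne0$. Then

$$
b^L=\gamma\tilde x^L+o(1),\qquad g_*^L=\gamma\,m'(z^L)\odot\tilde x^L+o(1),\qquad\lambda_{L-1}=\gamma\lambda+o(1), \tag{14}
$$

where $\lambda=2s^2\,\mathbb E[m(Z_L')m(Z_L)m'(Z_L)]$.

### 6.2 Proof of part 1

Let $\psi_0(z)$ and $\psi_1(z)$ be the means of $\psi(z,x)$ and $x\psi(z,x)$ when $x\in\{\pm1\}$ has mean $m(z)$. Both values of $x$ have positive probability. Hence the equations $\psi_0=m'$ and $\psi_1=0$ have the unique solution $\psi=1-x\,m(z)$. Any other rule falls in one of two cases.

**Case 1: $\psi_0-m'$ is not a.e. zero.** By (14), the $c^L$ block of the bias is

$$
\gamma\,\tilde x^L\odot\bar{\mathbb E}(\psi_0-m')(z^L)+o(1).
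$$

By (12) and (13), its norm has a positive limit.

**Case 2: $\psi_0=m'$ a.e., but $\psi_1$ is not a.e. zero.** Each preactivation has a Gaussian marginal law, so (10) and (11) hold almost surely, and $\mathsf e^L=o(1)$. By (11) and (14), the $c^{L-1}$ block of the bias is

$$
-\gamma\lambda\,\bar{\mathbb E}\,\psi_1(z^{L-1})+o(1).
$$

Since $\beta_L=0$ and $q_{L-1}>0$, the conditional mean of $m(Z_L')$ given $Z_L$ has the sign of $Z_L$. Thus $\lambda>0$, and (12) and (13) again give a positive limit. $\square$

### 6.3 Proof of part 2

Here $L=2$. Write $q=q_1$, $\kappa=\kappa_2$, and

$$
\omega=s^2\,\mathbb E[m'(Z_2')m'(Z_2)]>0,\qquad y=(A^2)^*\big(m'(z^2)\odot\tilde x^2\big).
$$

**Decomposition of $y$.** The law of large numbers and Gaussian integration by parts give

$$
\begin{aligned}
\langle y,\tilde x^1\rangle&\to\mathbb E[m'(Z_2)m(Z_2')(Z_2'-\beta_2)]=\omega-q\lambda,\\
\langle y,x^1\rangle&\to\mathbb E[m'(Z_2)m(Z_2')(Z_2-\beta_2)]=q\omega-\lambda .
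\end{aligned}
$$

Since $q<1$, the projection of $y$ on the span of $\tilde x^1$ and $x^1$ is $\omega\tilde x^1-\lambda x^1+o(1)$.

Given both passes, the orthogonal part $y^\perp$ is a centered Gaussian vector with covariance at most $(s^2/\kappa)I$. Hence $\mathbb E(|y^\perp|^2-s^2/\kappa)_+\to0$. It follows that $\zeta=m'(z^1)\odot\bar{\mathbb E}y^\perp$ satisfies $|\zeta|\le s/\sqrt\kappa+o(1)$.

**The two gradients.** Put $v_1=m'(z^1)\odot\tilde x^1$ and $v_2=m'(z^1)\odot m(z^1)$. By (14) and Theorem 2.1, ST has $b^1=\gamma y+o(1)$, whereas $d^1=\gamma(y+\lambda x^1)+o(1)$. Therefore

$$
g_*^1=\gamma(\omega v_1+\zeta)+o(1),\qquad\bar{\mathbb E}g^1=\gamma(\omega v_1-\lambda v_2+\zeta)+o(1). \tag{15}
$$

By (3), the cosine of the first-layer blocks is the cosine of these two vectors.

**Choice of the parameters.** We have $|v_1|^2\to\mathbb E\,m'(Z_1)^2$. Both $|v_2|^2$ and $\langle v_1,v_2\rangle$ converge to $\mathbb E[m'(Z_1)^2m(Z_1)^2]$. Since $m^2=1-m'$,

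$$
\cos(v_1,v_2)\to\Big(1-\frac{\mathbb E\,m'(Z_1)^3}{\mathbb E\,m'(Z_1)^2}\Big)^{1/2}.
$$

The bounds $e^{-2|z|}\le m'(z)\le4e^{-2z}$ show that the ratio is $O(e^{-2\beta_1})$ as $\beta_1\to\infty$. Fix $\beta_1$ so that the limit exceeds $1-\epsilon/2$.

Next let $\beta_2\to\infty$. By Cauchy–Schwarz, $\omega=O(e^{-4\beta_2})$. By dominated convergence, $e^{2\beta_2}\lambda\to8s^2e^{2s^2}$. So we can fix $\beta_2$ with $\lambda>0$ and $\omega/\lambda$ as small as we wish. Finally, we choose $\kappa$ so that $s/(\omega\sqrt\kappa)$ is as small as we wish.

By (15), $g_*^1/(\gamma\omega)$ is then arbitrarily close to $v_1$, and $\bar{\mathbb E}g^1/(\gamma\lambda)$ is arbitrarily close to $-v_2$. The norms of $v_1$ and $v_2$ have positive limits that do not depend on $\beta_2$ or $\kappa$. The cosine is therefore at most $-1+\epsilon$ with probability tending to one. $\square$
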